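# Coding for Parallel Channels: Distance-Spectrum Bounds with Error Exponents beyond the DS2 Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Two upper bounds are derived on the maximum-likelihood (ML) decoding error probability of binary block codes over randomly assigned, memoryless and symmetric parallel channels. Both hold at every block length and depend on the code only through its distance spectrum. The first is at least as tight as the generalized DS2 bound and the 1961 Gallager bound. The second adds a single-letter constraint that every code must obey. Unless the system is noiseless or useless, the second bound has a strictly larger exponent than the optimized DS2 bound for every $0<\rho<1$ and every normalized weight in $(0,1)$ but one. The excluded cases correspond to the union and Shulman–Feder bounds. For codes of linear minimum distance whose dominant terms avoid these cases, the overall DS2 exponent is shown not to be tight if the system has several reliability levels (for example, if one channel is Gaussian), or if the spectrum exponent is concave.**

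## I. INTRODUCTION

Fading, puncturing and multi-carrier transmission all send different bits of a codeword through channels of different quality. The ML decoding error probability of a given code can rarely be computed in this setting. It is therefore bounded in terms of the distance spectrum, which is available for many codes and ensembles.

Liu, Spasojević and Soljanin [2] extended the 1961 Gallager bound [3] to parallel channels by assigning bits to channels at random. Sason and Goldenberg [1, Theorem 1] did the same for the second Duman–Salehi (DS2) bound [4] and optimized its tilting measures. They found that neither of the two extensions is always the tighter one.

The DS2 bound is the natural benchmark for error exponents, since a large class of spectrum bounds, or their Chernoff versions, are special cases of it [5]. One of these is Divsalar's bound [6], whose exponent equals that of Poltyrev's tangential-sphere bound [7] and of its refinements [8]. Recent work on weight distributions still relies on bounds of this family [9].

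This paper improves [1, Theorem 1] in two steps. The first step tilts the transmitted and the competing codeword in the same way. The resulting bound dominates both bounds of [1]. For finite output alphabets, no permutation-invariant Gallager region combined with a union bound has a better exponent. The second step passes this limit by exploiting the fact that a single channel output enters the posterior distribution in a prescribed way, whatever the code. On every system that is neither noiseless nor useless, this strictly increases the exponent for each $0<\rho<1$ and all but one normalized weight in $(0,1)$. Theorem 4 gives conditions under which these gains carry over to the exponent of the whole bound.

Several ingredients come from earlier work. The symmetric treatment of two codewords underlies typical-pairs decoding [10], [11], which was used there to obtain thresholds. Tilted posteriors are familiar from likelihood decoding [12] and from the Arimoto–Rényi conditional entropy [13]. Separating one output from the extrinsic information is the basic step of GEXIT analysis [14]. It also underlies the cavity method, which has been used to predict error exponents of particular ensembles [15].

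Section II fixes the model. Section III states the bounds, Section IV compares their exponents, and Section V gives explicit forms for Gaussian and erasure channels. The proofs are in the appendices.

## II. PRELIMINARIES

### A. System Model

A codeword is chosen uniformly from a binary code $\mathcal C$ of length $n$ and size $M$. Each bit is independently assigned, with probability $\alpha_j>0$, to the $j$-th of $J$ memoryless binary-input output-symmetric channels. The receiver knows the assignment.

We regard $z=(j,y)$ as a single output and write $\bar z=(j,-y)$ and $\bar f(z)=f(\bar z)$. A function is *even* if $\bar f=f$. The symbol $\int$ denotes summation over $j$ together with summation or integration over $y$. Put
$$W(z)=\alpha_j\,p(y|0;j),\qquad L=\bar W/W\quad\text{on }\{W>0\}.$$
For a binary vector $x$, let $u^x$ be the output vector $u$ with the coordinates in the support of $x$ reflected. For a single-letter function $f$, let $f_x(u)=\prod_i f((u^x)_i)$. Thus $W_x(u)$ is the likelihood of $x$.

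The system is *nontrivial* if $L$ is not $W$-almost surely constant. This excludes only the noiseless case $L=0$ and the useless case $L=1$. The system has *several reliabilities* if there is no $c$ such that $|\ln L|\in\{0,c,\infty\}$ almost surely. This holds if one channel is Gaussian, or if two channels are binary symmetric with different crossover probabilities in $(0,\frac12)$.

Logarithms are natural, $H$ denotes entropy, and $\mathrm{KL}$ denotes relative entropy.

### B. Distance Spectra and the DS2 Bound

Let $A_h$ be the number of ordered pairs of codewords at distance $h$, divided by $M$. For a linear code this is the number of codewords of weight $h$. Sums over $h$ run from $1$ to $n$.

A *tilting measure* is a probability density $\psi$ that is positive wherever $W$ is. For $0<\rho\le1$, put
$$g=W^{1/\rho}\psi^{1-1/\rho},\tag{1}$$
with $g=0$ where $W=0$. The generalized DS2 bound on the ML error probability of a linear code is
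$$P_{\rm e}\le\Big\{\sum_hA_h\Big(\int gL^\lambda\Big)^h\Big(\int g\Big)^{n-h}\Big\}^\rho,\qquad\lambda\ge0.\tag{2}$$
Its *partitioned form* applies (2) to each weight separately, with parameters $(\lambda_h,\rho_h,\psi_h)$, and adds the results.

In [1] the tilting measure has the form $\alpha_j\psi(y;j)$. In all comparisons we allow the DS2 bound an arbitrary $\psi$, which can only help it.

## III. IMPROVED BOUNDS UNDER ML DECODING

For a pair $\xi=(\xi_0,\xi_1)$ of real functions of $z$, and with $g$ as in (1), define
$$\mathcal A(\rho,\psi,\xi)=\int\sqrt{g\bar g}\;e^{\xi_1/\rho},\qquad\mathcal B(\rho,\psi,\xi)=\int g\,e^{\xi_0/\rho},$$
$$U_h(\rho,\psi,\xi)=\big(A_h\,\mathcal A^h\,\mathcal B^{n-h}\big)^\rho .$$
The following bounds do not require linearity. Being concave in the spectrum, they also hold for ensembles, with $P_{\rm e}$ and $A_h$ replaced by their averages.

### A. The Symmetrized DS2 Bound

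*Theorem 1 [Symmetrized Bound for Parallel Channels]:* Every binary code used as in Section II-A satisfies the following bounds.

- For all $0<\rho\le1$ and all $\psi$,
$$P_{\rm e}\le2^{-\rho}\Big\{\sum_hA_h\,\mathcal A(\rho,\psi,0)^h\,\mathcal B(\rho,\psi,0)^{n-h}\Big\}^\rho.\tag{3}$$
- For all $0<\rho_h\le1$ and all $\psi_h$,
$$P_{\rm e}\le\sum_hU_h(\rho_h,\psi_h,0).\tag{4}$$

*Discussion.* Pairing $z$ with $\bar z$ and using the arithmetic–geometric mean inequality gives
$$\int gL^\lambda\ge\int\sqrt{g\bar g}\qquad\text{for every }\lambda\ge0.\tag{5}$$
Hence (3) and (4) dominate the two forms of the DS2 bound term by term, and no optimization over $\lambda$ is needed.

The 1961 Gallager bound [1, Theorem 2] has an even function $f$ and parameters $a\le0<b$, with $\rho=b/(b-a)$. After absorbing $\alpha_j$ into $f$, its value is
$$e^{H(\rho)}\Big\{\sum_hA_h\Big(\int(W\bar W)^{\frac{1-a}2}f^a\Big)^h\Big(\int W^{1-a}f^a\Big)^{n-h}\Big\}^\rho\Big(\int W^{1-b}f^b\Big)^{n(1-\rho)}.$$
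The choice $\psi\propto W^{1-b}f^b$ in (3) gives the same expression with $2^{-\rho}$ in place of $e^{H(\rho)}$. In (4), it gives the corresponding improvement of the partitioned form.

### B. The Constrained DS2 Bound

Fix $0<\rho<1$, and put
$$l=L^{1/(1+\rho)},\qquad\omega_t=t+(1-t)l\quad(0\le t\le1).$$
Suppose that $\int W|\xi_0|$ and $\int\sqrt{W\bar W}\,|\xi_1|$ are finite. Define
$$F_0(t)=t^2\int W\xi_0\,\omega_t^{\rho-1},\qquad F_1(t)=t(1-t)\int W\xi_1\,l\,\omega_t^{\rho-1},$$
with $F_0(0)=F_1(0)=0$. The pair $\xi$ is *$\rho$-admissible* if, for all $t\in[0,1]$,
$$\min\{F_0(t),0\}+\min\{F_0(1-t),0\}+F_1(t)+F_1(1-t)\ge0.\tag{6}$$
This condition involves neither the code nor the block length. The admissible pairs form a convex cone containing $0$.

*Theorem 2 [Constrained Bound for Parallel Channels]:* Let $0<\rho<1$ and let $\xi$ be $\rho$-admissible. Every binary code used as in Section II-A satisfies the following bounds.

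- For all $\psi$,
$$P_{\rm e}\le2^{-\rho}\Big\{\sum_hA_h\,\mathcal A(\rho,\psi,\xi)^h\,\mathcal B(\rho,\psi,\xi)^{n-h}\Big\}^\rho.\tag{7}$$
- For all $\rho_h\in[\rho,1]$, all $\theta_h>0$ and all $\psi_h$,
$$P_{\rm e}\le2^{-\rho}\sum_hc(\theta_h)\,U_h(\rho_h,\psi_h,\theta_h\xi),\qquad c(\theta)=\frac{e^{\theta-1}}\theta.\tag{8}$$

*Discussion.* The pair $\xi$ acts as a Lagrange multiplier. The function $\xi_0$ is charged at positions where the transmitted and competing codewords agree, and $\xi_1$ where they differ. Condition (6) makes the mean total charge nonnegative for every code. Theorem 3 shows that the configurations dominating (4) generally have a negative charge for a suitable $\xi$, so that (4) overestimates their contribution.

## IV. COMPARISON OF ERROR EXPONENTS

The system is assumed nontrivial from now on.

### A. Exponents at a Given Weight

For a normalized weight $\delta$, define
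$$e_{\rm DS2}(\delta,\rho)=\sup_{\psi,\lambda}\Big\{-\rho\delta\ln\int gL^\lambda-\rho(1-\delta)\ln\int g\Big\},$$
$$e_{\rm S}(\delta,\rho)=\sup_\psi\Big\{-\rho\delta\ln\int\sqrt{g\bar g}-\rho(1-\delta)\ln\int g\Big\},$$
where $\psi$ ranges over tilting measures with $\int g<\infty$. By (5), $e_{\rm S}\ge e_{\rm DS2}$. If the spectrum has exponent $r(\delta)$, the optimized term of weight $\delta n$ has exponent
$$E_\bullet(\delta)=\sup_{0<\rho\le1}\{e_\bullet(\delta,\rho)-\rho\,r(\delta)\},\qquad\bullet\in\{{\rm DS2},{\rm S}\}.\tag{9}$$

Put
$$\delta_\rho=\frac{\int Wl(1+l)^{\rho-1}}{\int W(1+l)^\rho}.$$
Call $(\delta,\rho)$ *regular* if $0<\delta<1$, $0<\rho<1$ and $\delta\ne\delta_\rho$.

*Theorem 3 [Optimized Tilting Measures and Strict Gains]:* Consider a nontrivial system, and let $0<\delta<1$ and $0<\rho<1$.

1) The supremum defining $e_{\rm S}(\delta,\rho)$ is attained by the unique density
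$$\psi=\frac1N\,W(1+k\eta)^\rho.\tag{10}$$
Here $N$ is the normalizing constant, $\eta=0$ where $L=0$, and the function $\eta$ and the constant $k>0$ solve
$$L=\eta^2\Big(\frac{1+k/\eta}{1+k\eta}\Big)^{1-\rho},\qquad\delta=\int\psi\,\frac{k\eta}{1+k\eta}.\tag{11}$$

2) If $(\delta,\rho)$ is regular and the system has several reliabilities, then $e_{\rm S}(\delta,\rho)>e_{\rm DS2}(\delta,\rho)$.

3) If $(\delta,\rho)$ is regular, there is a bounded $\rho$-admissible $\xi$ such that, with $\psi$ as in (10),
$$-\rho\delta\ln\mathcal A(\rho,\psi,\xi)-\rho(1-\delta)\ln\mathcal B(\rho,\psi,\xi)>e_{\rm S}(\delta,\rho)\ge e_{\rm DS2}(\delta,\rho).$$

*Discussion.* Part 3 covers every nontrivial system, including the binary symmetric and erasure channels.

The excluded parameters give the two classical bounds. At $\rho=1$, one obtains the union–Bhattacharyya bound, whose exponent is exact for a code with two words. At $\delta=\delta_\rho$, one has $k=1$ and $\eta=l$. The exponent of the term is then
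$$E_0(\rho)-\rho\,[\ln2-H(\delta)+r(\delta)],$$
where $E_0$ is Gallager's function. This is the Shulman–Feder exponent [16] for that weight. For a binomial spectrum above the critical rate it meets the sphere-packing exponent. Neither exception can therefore be dropped.

### B. The Limit of Pairwise Bounds

For a finite output alphabet, call a *pairwise bound* any quantity
$$\sum_u\beta_1(u)+\sum_hA_h\sum_u\beta_2(u,d_h),$$
where $d_h$ is a binary vector of weight $h$. The functions $\beta_1,\beta_2\ge0$ must be invariant under permutations of the coordinates and satisfy, for all $u$ and all $d\ne0$,
$$\min\{W_0(u),W_0(u^d)\}\le\beta_1(u)+\beta_1(u^d)+\beta_2(u,d)+\beta_2(u^d,d).\tag{12}$$

A permutation-invariant Gallager region $\mathcal R$ gives such a bound, with
$$\beta_1=W_0(u)\,1\{u\notin\mathcal R\},\qquad\beta_2=W_0(u)\,1\{u\in\mathcal R,\ W_0(u^d)\ge W_0(u)\}.$$
So does typical-pairs decoding, with the same $\beta_1$ and with $\beta_2=W_0(u)\,1\{u,u^d\in\mathcal R\}$.

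*Proposition 1:* Let the output alphabet be finite. Suppose that $h/n\to\delta\in(0,1)$ and $A_h\ge e^{nr(\delta)-o(n)}$. Then every pairwise bound is at least $e^{-nE_{\rm S}(\delta)-o(n)}$.

Thus Theorem 1 exhausts this class, and the gain in Theorem 3, part 3, cannot be obtained within it.

### C. Overall Exponents

Consider a sequence of codes or ensembles with linear minimum distance. Specifically, let $\Delta\subset(0,1]$ be compact and let $r$ be continuous on $\Delta$. Assume that, for $h\ge1$, $A_h=0$ when $h/n\notin\Delta$, and that $A_h\le e^{nr(h/n)+o(n)}$ uniformly otherwise. Put
$$E=\liminf_{n\to\infty}-\frac1n\ln P_{\rm e},\qquad E_\bullet=\min_{\delta\in\Delta}E_\bullet(\delta).$$
Call $E_\bullet$ *regular* if, for every minimizing $\delta$, the supremum in (9) is attained at some $\rho$ for which $(\delta,\rho)$ is regular.

*Theorem 4 [Strict Improvement of the DS2 Exponent]:* For such a sequence over a nontrivial system, $E\ge E_{\rm S}\ge E_{\rm DS2}$. Moreover:

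1) If the system has several reliabilities and $E_{\rm DS2}$ is regular, then $E_{\rm S}>E_{\rm DS2}$.

2) Fix $\rho$. If $e_{\rm S}(\cdot,\rho)-\rho r(\cdot)$ has a unique minimizer $\delta$ on $\Delta$, and $(\delta,\rho)$ is regular, then $E>e_{\rm S}(\delta,\rho)-\rho r(\delta)$.

3) Let $\Delta$ be an interval and let $r$ be concave. Then the minimizer in part 2 is unique for every $0<\rho<1$. If $E_{\rm S}$ is regular, then $E>E_{\rm S}$. If $E_{\rm DS2}$ is regular, then $E>E_{\rm DS2}$.

*Discussion.* For fixed parameters, the exponent of the unpartitioned bound (2) does not change when $r$ is replaced by its concave envelope. Parts 2 and 3 therefore improve on (2) for arbitrary $r$, at every $\rho$ for which the minimizer associated with the envelope gives a regular pair.

The comparison with the partitioned form is incomplete in one case. For a system without several reliabilities and a non-concave $r$, a strict overall gain is proved only when part 2 applies at an optimal $\rho$.

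Theorem 4 does not concern ensembles with sublinear minimum distance, such as repeat-accumulate codes, although Theorems 1–3 apply to them. No claim is made that the new bounds beat the tangential-sphere bound at short block lengths.

## V. EXPLICIT BOUNDS FOR GAUSSIAN AND ERASURE CHANNELS

### A. Parallel Gaussian Channels

Let the $j$-th channel add Gaussian noise of variance $1/s_j$ to the input $\pm1$, where $s_j=2(E_s/N_0)_j>0$.

*Corollary 1:* For these channels and $0<\rho<1$, the pair
$$\xi_0(j,y)=1-y,\qquad\xi_1=\frac{1-\rho}{1+\rho}\tag{13}$$
is $\rho$-admissible. Put $\mu(\delta)=1-\frac{2\rho\delta}{1+\rho}$. For all $\rho_h\in[\rho,1)$, $b_h>0$, $\theta>0$ and $\psi_h$,
$$P_{\rm e}\le2^{-\rho}\sum_hc\Big(\frac{(1-\rho_h)b_h}\theta\Big)\,U_h(\rho_h,\psi_h,0)\Big(\int\psi_h\,e^{b_h(\mu(h/n)-y)}\Big)^{n(1-\rho_h)}.\tag{14}$$
If $0<\delta<\delta_\rho$ and $\psi$ is given by (10), then $\int\psi\,e^{b(\mu(\delta)-y)}<1$ for all small $b>0$.

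Thus one explicit pair improves the exponents at all weights below $\delta_\rho$ simultaneously.

To see the size of the gain, take a single channel, fix $s$ and $\rho$, and let $r(\delta)$ be the value for which $\rho$ is optimal in $E_{\rm S}(\delta)$. Appendix D shows that, as $\delta\to0$, the term of (14) has exponent at least
$$\Big[1+\frac s{e^s-1}\cdot\frac{(1-\rho)^3}{(1+\rho)^2}-o(1)\Big]E_{\rm S}(\delta).\tag{15}$$
The limiting factor is about $1.39$ for $s=0.8$ and $\rho=0.1$. It approaches $2$ when $s$ and $\rho$ are small.

### B. Parallel Erasure Channels

Let $\varepsilon\in(0,1)$ be the average erasure probability. Appendix D shows that the following pair is $\rho$-admissible:
$$\xi_0=\begin{cases}1&\text{at an erasure},\\-\varepsilon/(1-\varepsilon)&\text{otherwise},\end{cases}\qquad\xi_1=2^{1-\rho}-1.\tag{16}$$

## APPENDIX A: PROOFS OF THEOREMS 1 AND 2

Fix $\rho\in[0,1]$. Put
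$$w=W^{1/(1+\rho)},\qquad S(u)=\sum_{x\in\mathcal C}w_x(u),\qquad\pi_x=w_x/S.$$
Outputs with $S=0$ are ignored. On triples $(x,x',u)$ with $x\ne x'$ in $\mathcal C$, let $G_\rho$ be the measure with density
$$\frac1M\,w_xw_{x'}S^{\rho-1}=\frac1M\sqrt{W_xW_{x'}}\,(\pi_x\pi_{x'})^{(1-\rho)/2}.\tag{17}$$
Let $\Gamma_\rho$ be its total mass, which is finite. Write $d=x\oplus x'$ and $z_i=(u^x)_i$.

*Lemma 1:* $P_{\rm e}\le2^{-\rho}\Gamma_\rho$.

*Proof:* Let $x^*$ be the ML decision for $u$. Every other codeword has $\pi_x\le\frac12$, and $\sum_x\pi_x^2\le\pi_{x^*}$. Hence
$$\sum_{x\ne x^*}W_x=S^{1+\rho}\sum_{x\ne x^*}\pi_x^{1+\rho}\le2^{-\rho}S^{1+\rho}(1-\pi_{x^*})\le2^{-\rho}S^{1+\rho}\sum_{x\ne x'}\pi_x\pi_{x'}.$$
Integrate over $u$ and divide by $M$. ∎

*Lemma 2:* Let $\rho\le\sigma\le1$ with $\sigma>0$, and put $\Xi=\sum_i\xi_{d_i}(z_i)$. For every $\psi$, every $\xi$ and every set $\mathcal H$ of nonzero weights,
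$$\int1\{|d|\in\mathcal H\}\,e^\Xi\,dG_\rho\le\Big\{\sum_{h\in\mathcal H}A_h\,\mathcal A(\sigma,\psi,\xi)^h\,\mathcal B(\sigma,\psi,\xi)^{n-h}\Big\}^\sigma.$$

*Proof:* Define $g$ by (1) with parameter $\sigma$, so that $W=g^\sigma\psi^{1-\sigma}$. Since $\pi_x\le1$ and $\sigma\ge\rho$, the density (17) is at most
$$\frac1M\big(\sqrt{g_xg_{x'}}\big)^\sigma\big(\sqrt{\pi_x\psi_x\,\pi_{x'}\psi_{x'}}\big)^{1-\sigma}.$$
By the Cauchy–Schwarz inequality,
$$\frac1M\int\Big(\sum_x\sqrt{\pi_x\psi_x}\Big)^2du\le\frac1M\int\sum_x\psi_x\,du=1.$$
Hölder's inequality therefore bounds the left side of the lemma by
$$\Big\{\frac1M\sum_{x,x':\,|d|\in\mathcal H}\int e^{\Xi/\sigma}\sqrt{g_xg_{x'}}\,du\Big\}^\sigma.$$
Each integral factorizes. A coordinate contributes $\mathcal A$ if $d_i=1$ and $\mathcal B$ if $d_i=0$. ∎

*Lemma 3:* If $0<\rho<1$ and $\xi$ is $\rho$-admissible, then $\int\Xi\,dG_\rho\ge0$.

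*Proof:* By (17) and the integrability assumptions on $\xi$, each $\xi_{d_i}(z_i)$ is $G_\rho$-integrable. Fix $i$ and all outputs other than $u_i$. Let $v_x$ be the product defining $w_x$ with its $i$-th factor omitted. For $b\in\{0,1\}$, put
$$V_b=\sum_{x:\,x_i=b}v_x,\qquad V=V_0+V_1,\qquad t_b=V_b/V.$$
The case $V=0$ contributes nothing.

Consider the ordered pairs $x\ne x'$ with $x_i=b$. The sum of $v_xv_{x'}$ over those with $x_i'\ne b$ is $V^2t_b(1-t_b)$. The sum over those with $x_i'=b$ is $p_bV^2t_b^2$ for some $p_b\in[0,1]$ that does not depend on $u_i$. In terms of $z=z_i$,
$$S=V\big(t_bw(z)+(1-t_b)\bar w(z)\big)=V\,w(z)\,\omega_{t_b}(z)$$
wherever $w(z)>0$. Since $w^{1+\rho}=W$ and $\bar w=lw$ there, summing $\xi_{d_i}(z_i)\,w_xw_{x'}S^{\rho-1}$ over all pairs and integrating over $u_i$ gives
$$V^{1+\rho}\sum_{b=0}^1\big[p_bF_0(t_b)+F_1(t_b)\big].$$
This is nonnegative by (6). Integrate over the other outputs and sum over $i$. ∎

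For (3), combine Lemmas 1 and 2 with $\sigma=\rho$ and $\xi=0$. For (4), use Lemma 1 with $\rho=0$, and apply Lemma 2 to each weight with $\sigma=\rho_h$.

For Theorem 2, Lemma 3 gives $\Gamma_\rho\le\int(1+\Xi)\,dG_\rho$. The inequality $a\le e^{a-1}$, taken at $a=\theta(1+\Xi)$, gives
$$1+\Xi\le c(\theta)\,e^{\theta\Xi}.$$
Using $\theta=1$ throughout proves (7), by Lemmas 1 and 2. Using $\theta=\theta_h$ on $\{|d|=h\}$ proves (8). ∎

## APPENDIX B: PROOF OF THEOREM 3

### A. The Optimal Tilting Measure

*Existence of a solution.* For $k>0$, put
$$\chi(v)=\ln\frac{1+ke^v}{1+ke^{-v}},\qquad\chi'(v)=1+\frac{k^2-1}{1+k^2+2k\cosh v}\in(0,2).\tag{18}$$
With $v=\ln\eta$, the first equation of (11) reads
$$\ln L=2v-(1-\rho)\chi(v).\tag{19}$$
The right side is odd in $v$, with derivative between $2\rho$ and $2$. Hence $\eta$ is uniquely determined, strictly increasing in $L$ and continuous in $k$. It lies between $L^{1/2}$ and $L^{1/(2\rho)}$, and $\bar\eta=1/\eta$ where $L>0$.

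Put $g_*=W(1+k\eta)^{\rho-1}\le W$. By (11), $\sqrt{g_*\bar g_*}=g_*\eta$. The second equation of (11) is
$$\frac\delta{1-\delta}=\frac{k\int g_*\eta}{\int g_*}.$$
By dominated convergence, the right side is continuous in $k$ and tends to $0$ as $k\to0$. By Fatou's lemma, it tends to infinity as $k\to\infty$. A solution therefore exists. The value $k=1$ gives $\eta=l$ and $\delta=\delta_\rho$. Thus $k\ne1$ if $\delta\ne\delta_\rho$, and we may take $k<1$ if $\delta<\delta_\rho$.

*Optimality.* Let $(Z,\mathsf D)$, with $\mathsf D\in\{0,1\}$, have the joint density
$$T=\big(T(\cdot,0),T(\cdot,1)\big)=N^{-1}(g_*,\ kg_*\eta).\tag{20}$$
Then $Z$ has the density $\psi$ of (10), and $\Pr(\mathsf D=1)=\delta$. Let $T_0,T_1$ be the conditional densities of $Z$, and put $I=I(Z;\mathsf D)$. The density $T_1$ is even. Also $\mathrm{KL}(\psi\|W)<\infty$, because $\psi/W=O(1+\sqrt L)$.

Take any $0<\sigma\le1$ and any $\psi'$ for which $g'=W^{1/\sigma}\psi'^{\,1-1/\sigma}$ is integrable. Jensen's inequality and the evenness of $T_1$ give
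$$\ln\int g'\ge\int T_0\ln\frac{g'}{T_0},\qquad\ln\int\sqrt{g'\bar g'}\ge\int T_1\ln\frac{g'}{T_1}.$$
The right sides, weighted by $1-\delta$ and $\delta$, add up to $\int\psi\ln(g'/\psi)-I$. Since
$$\sigma\ln\frac{g'}\psi=\ln\frac W\psi+(1-\sigma)\ln\frac\psi{\psi'},$$
we obtain
$$-\sigma\delta\ln\int\sqrt{g'\bar g'}-\sigma(1-\delta)\ln\int g'\le\mathrm{KL}(\psi\|W)+\sigma I-(1-\sigma)\,\mathrm{KL}(\psi\|\psi').\tag{21}$$
For $\sigma=\rho$ and $\psi'=\psi$, the function $g'$ is proportional to $g_*$, so both uses of Jensen's inequality are tight. This proves part 1, including uniqueness. It also gives
$$e_{\rm S}(\delta,\sigma)\le\mathrm{KL}(\psi\|W)+\sigma I\quad(0<\sigma\le1),\qquad\text{with equality at }\sigma=\rho.\tag{22}$$

### B. The Gain from Symmetrization

Suppose that $e_{\rm DS2}(\delta,\rho)=e_{\rm S}(\delta,\rho)$, and let $(\psi_m,\lambda_m)$ approach the supremum defining $e_{\rm DS2}$. By (5) and (21), $\mathrm{KL}(\psi\|\psi_m)\to0$. Along a subsequence, $\psi_m\to\psi$ almost everywhere and $\lambda_m\to\lambda\in[0,\infty]$.

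Fatou's lemma, applied to both DS2 integrals, now gives
$$\int_{L>0}g_*L^\lambda\le\int\sqrt{g_*\bar g_*}.$$
A system with several reliabilities has $W\{L>1\}>0$, so $\lambda$ is finite. Equality must then hold in the arithmetic–geometric mean inequality behind (5). This means that $\eta=L^\lambda$ almost everywhere on $\{L>0\}$.

By (19), $\chi(v)/v$ is therefore constant almost everywhere on $\{L\ne0,1\}$. But $k\ne1$, so (18) shows that $\chi$ is strictly convex or strictly concave on $(0,\infty)$. As $\chi$ is odd, $\chi(v)/v$ is strictly monotone in $|v|$. Hence $|\ln L|$ takes only one finite nonzero value, a contradiction. This proves part 2.

### C. The Gain from the Constraint

We construct a closed cone on which nonnegativity implies (6), and then separate $T$ from it.

*Step 1: the cone.* For $0\le\tau\le t\le1$, define the pair of functions
$$K_{t,\tau}=W\omega_t^{\rho-1}\,\big(\tau,\ (1-\tau)l\big),$$
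taken to be zero where $W=0$ or $\omega_t=0$. Its components are bounded by $Wt^\rho$ and $W(1+l)$, and are pointwise continuous in $(t,\tau)$. Thus $K_{t,\tau}$ is continuous as an element of the Lebesgue space $\mathsf L^1\times\mathsf L^1$. Its total mass is positive, and hence bounded away from zero on the compact triangle.

Let $\mathcal K$ consist of all mixtures $\int K_{t,\tau}\,d\nu$, where $\nu$ is a finite nonnegative measure on the triangle satisfying
$$\int(1-\tau)(2t-1)\,d\nu=0.\tag{23}$$
This is a convex cone. It is closed: along a convergent sequence of mixtures the measures $\nu$ have bounded mass, so a subsequence converges weakly, and its limit satisfies (23) and represents the limiting pair.

*Step 2: admissibility.* Write $\langle\xi,K\rangle$ for the integral pairing. Suppose that $\xi$ is bounded and $\langle\xi,K\rangle\ge0$ on $\mathcal K$. For $0<t<1$,
$$F_0(t)+F_1(t)=\langle\xi,\,tK_{t,t}\rangle,\qquad F_1(t)=\langle\xi,\,t(1-t)K_{t,0}\rangle.$$
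Each of these two weighted point masses contributes $t(1-t)(2t-1)$ to (23). The sum of either one for $t$ and either one for $1-t$ therefore lies in $\mathcal K$. This proves (6) for $0<t<1$. At the endpoints, (6) follows from $K_{1,1}\in\mathcal K$.

*Step 3: $T\notin\mathcal K$.* Suppose that $T=\int K_{t,\tau}\,d\nu$, with $\nu$ satisfying (23). Treat $l\ge0$ as a real variable, and put
$$P(l)=\int\tau\,\omega_t^{\rho-1}d\nu,\qquad Q(l)=\int\big(\tau+(1-\tau)l\big)\omega_t^{\rho-1}d\nu,\qquad\Phi=P^\rho Q^{1-\rho}.$$
These functions are continuous on $[0,\infty)$. They are positive and differentiable on $(0,\infty)$, since $\delta<1$ forces $\nu\{\tau>0\}>0$. By (20), for $W$-almost every output,
$$P(l)=N^{-1}(1+k\eta)^{\rho-1},\qquad Q(l)=N^{-1}(1+k\eta)^\rho,\qquad\Phi(l)=N^{-1}.$$
The system is nontrivial, so $\Phi$ takes the same value at two different points.

For $l>0$, let $\mathbb E$ denote expectation under the probability measure proportional to $(\tau+(1-\tau)l)\,\omega_t^{\rho-1}d\nu$. This measure is equivalent to $\nu$. Put
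$$m=\frac{(1-\tau)l}{\tau+(1-\tau)l},\qquad m'=\frac{(1-t)l}{t+(1-t)l}.$$
Then $m'\le m$, with equality only if $\tau=t$. Differentiation gives
$$\frac{lQ'}Q=\mathbb E\big[m-(1-\rho)m'\big],\qquad\frac{lP'}P=-(1-\rho)\,\frac{\mathbb E[(1-m)m']}{\mathbb E[1-m]}.$$
Using $m'\le m$ in the second expression yields
$$\frac{l\,\Phi'}\Phi\ge(1-\rho)^2\,\mathbb E[m-m']+\rho(1-\rho)\,\frac{\operatorname{Var}(m)}{\mathbb E[1-m]}\ge0.\tag{24}$$

Thus $\Phi$ is nondecreasing, and so it is constant on some interval. At an interior point of that interval, both terms in (24) vanish. It follows that $\nu$ is concentrated at a single point with $\tau=t$. By (23), $t=1$ or $t=\frac12$. The first case gives $\delta=0$ and the second gives $\delta=\delta_\rho$. Both contradict regularity.

*Step 4: separation.* By the Hahn–Banach theorem, there is a bounded $\xi$ that is nonnegative on $\mathcal K$ and has $\langle\xi,T\rangle<0$. It is admissible by Step 2. With $\psi$ as in (10), the exponent obtained from $\theta\xi$ is
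$$e_{\rm S}(\delta,\rho)-\rho\delta\ln\int T_1e^{\theta\xi_1/\rho}-\rho(1-\delta)\ln\int T_0e^{\theta\xi_0/\rho}.$$
Its derivative at $\theta=0$ is $-\langle\xi,T\rangle>0$. A small positive multiple of $\xi$ proves part 3. ∎

## APPENDIX C: PROOFS OF PROPOSITION 1 AND THEOREM 4

### A. Proof of Proposition 1

Let $\mathcal T$ be the compact convex set of laws of $(Z,\mathsf D)$ such that $W(Z)>0$, $\Pr(\mathsf D=1)=\delta$, and the law of $Z$ given $\mathsf D=1$ is even. For a law in $\mathcal T$, choose $(u,d)$ with $|d|=h$ such that the joint types of $(u,d)$ and $(u^d,d)$ are supported within its support and converge to it.

One of the four terms on the right of (12) is at least a quarter of the left side. By permutation invariance, that term has the same value on $e^{nH(Z)+o(n)}$ output vectors if it is a $\beta_1$ term. If it is a $\beta_2$ term, it has the same value on $e^{nH(Z|\mathsf D)+o(n)}$ output vectors for the given $d$. The exponent of the pairwise bound is therefore at most
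$$\mathrm{KL}(P_Z\|W)+\big(I(Z;\mathsf D)-r(\delta)\big)^+=\max_{0\le\rho\le1}\big\{\mathrm{KL}(P_Z\|W)+\rho I(Z;\mathsf D)-\rho r(\delta)\big\}.$$

The expression in braces is affine in $\rho$. It is continuous and convex on $\mathcal T$, because its first two terms equal
$$(1-\rho)\,\mathrm{KL}(P_Z\|W)+\rho\,\mathrm{KL}(P_{Z\mathsf D}\|W\times P_{\mathsf D}).$$
We may thus minimize over $\mathcal T$ and exchange the minimum and the maximum. For $0<\rho<1$, the law (20) shows, by (22), that the inner minimum is at most $e_{\rm S}(\delta,\rho)-\rho r(\delta)\le E_{\rm S}(\delta)$. The endpoints follow by continuity in $\rho$. ∎

### B. Proof of Theorem 4

*Lemma 4:* For $0<\delta,\rho<1$, the function $e_{\rm S}(\delta,\rho)$ is strictly convex in $\delta$ and strictly concave in $\rho$. On $(0,1]^2$, it is finite, convex and lower semicontinuous in $\delta$, and concave in $\rho$.

*Proof:* Hölder's inequality gives $\int g\ge1$ and $(\int\sqrt{g\bar g})^\rho\ge\int\sqrt{W\bar W}>0$. Hence $e_{\rm S}$ is finite. As a supremum of affine functions of $\delta$, it is convex and lower semicontinuous. Concavity in $\rho$ follows from (22), and passes to $\delta=1$ in the limit.

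If $e_{\rm S}$ were affine on an interval of weights, a single $\psi$ would be optimal throughout that interval. By uniqueness and (20), the identity $\psi=(1-\delta)T_0+\delta T_1$ would hold there with the same $T_0\propto g$ and $T_1\propto\sqrt{g\bar g}$. This forces $T_0=T_1$, so $\eta$ and $L$ are constant, which is excluded.

Finally, suppose that equality holds in (22) at some $\sigma\in(0,1)$. Apply (21) to the density $\psi'$ that is optimal for $\sigma$. Equality forces $\psi'=\psi$ and $g'\propto g_*$. Hence $(1+k\eta)^{\rho-\rho/\sigma}\propto(1+k\eta)^{\rho-1}$, so $\sigma=\rho$. This proves strict concavity. ∎

For fixed parameters, the exponent of a term of (4) or (8) is continuous in $\delta$. Suppose that for every $\delta\in\Delta$ some parameters make it exceed a number $E'$, with $\rho$ and $\xi$ common to all weights in the case of (8). By compactness, finitely many parameter choices suffice, with a uniform margin. Hence $E>E'$. Applied to (4), this gives $E\ge E_{\rm S}$. The minima defining $E_\bullet$ are attained, by lower semicontinuity.

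*Part 1.* At a minimizer of $E_{\rm DS2}(\cdot)$, Theorem 3 gives $E_{\rm S}(\delta)>E_{\rm DS2}$. At any other weight, $E_{\rm S}(\delta)\ge E_{\rm DS2}(\delta)>E_{\rm DS2}$. Take the minimum over $\delta$.

*Part 2.* Let $E'$ be the stated minimum, and take $\xi$ from Theorem 3 at the minimizer. At that weight, $\theta=1$ gives an exponent above $E'$. At every other weight, some $\psi$ gives an exponent above $E'$ with $\xi$ replaced by $0$. This persists for $\theta\xi$ with small $\theta>0$, because $\xi$ is bounded. The compactness argument applied to (8) gives $E>E'$.

*Part 3.* Put $f(\delta,\sigma)=e_{\rm S}(\delta,\sigma)-\sigma r(\delta)$. Uniqueness of the minimizer follows from Lemma 4 and the concavity of $r$.

Suppose that $\delta$ minimizes $E_{\rm S}(\cdot)$, that $\rho$ maximizes $f(\delta,\cdot)$, and that $(\delta,\rho)$ is regular. The function $f$ is convex and lower semicontinuous on the compact interval $\Delta$, and concave in its second argument. Fan's minimax theorem [17] therefore gives a sequence $\sigma_m$ with
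$$\min_{\delta'\in\Delta}f(\delta',\sigma_m)\to E_{\rm S}.$$
Then $f(\delta,\sigma_m)\to f(\delta,\rho)$, and strict concavity gives $\sigma_m\to\rho$. Consequently $f(\delta',\rho)\ge E_{\rm S}=f(\delta,\rho)$ for all $\delta'$. Part 2 now gives $E>E_{\rm S}$. This covers the case where $E_{\rm S}$ is regular.

Now let $E_{\rm DS2}$ be regular. If $E_{\rm S}>E_{\rm DS2}$, there is nothing to prove. Otherwise, a minimizer $\delta$ of $E_{\rm S}(\cdot)$ also minimizes $E_{\rm DS2}(\cdot)$. Its regular DS2 parameter $\rho$ satisfies $E_{\rm S}\ge f(\delta,\rho)\ge E_{\rm DS2}=E_{\rm S}$, so the preceding paragraph applies. ∎

## APPENDIX D: PROOFS FOR SECTION V

*Admissibility of (13).* On the $j$-th channel, Gaussian integration by parts gives
$$\mathbb E[(1-y)\varphi(y)]=-\mathbb E[\varphi'(y)]/s_j,$$
and $l=e^{-2s_jy/(1+\rho)}$. With $w=W^{1/(1+\rho)}$ and $S_t=tw+(1-t)\bar w$, it follows that, for $0<t<1$,
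$$F_0(t)=-2\xi_1\,t(1-t)\int w\bar w\,(tw)\,S_t^{\rho-2}\le0,\qquad F_1(t)=\xi_1\,t(1-t)\int w\bar w\,S_t^{\rho-1}.$$
Reflecting $z$ shows that $F_1(1-t)=F_1(t)$, and that $F_0(1-t)$ is given by the first formula with $(1-t)\bar w$ in place of $tw$. Hence (6) holds with equality. All its terms vanish at the endpoints.

*The bound (14).* Apply (8) to $\theta$ times the pair (13), with $\theta_h=(1-\rho_h)b_h/\theta$. Use the tilting measure $\psi_he^{-b_hy}/C_h$, where $C_h=\int\psi_he^{-b_hy}$ may be assumed finite. The function $g$ is then multiplied by $(C_he^{b_hy})^{1/\rho_h-1}$. The factor depending on $y$ cancels against $\xi_0$ in $\mathcal B$, and against its own reflection in $\mathcal A$. The term $U_h(\rho_h,\psi_h,0)$ is therefore multiplied by
$$C_h^{\,n(1-\rho_h)}\exp\Big\{(1-\rho_h)b_h\Big(n-h+h\,\frac{1-\rho}{1+\rho}\Big)\Big\},$$
which is the last factor in (14).

*Strictness.* Let $\delta<\delta_\rho$ and take $k<1$. By (19), $dv/dy=-2s_j/(2-(1-\rho)\chi'(v))$. Integration by parts gives
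$$\frac1N\int g_*(1-y)=-2\delta(1-\rho)\int\frac{T_1}{(1+k\eta)\big(2-(1-\rho)\chi'(v)\big)}.$$
The functions $T_1$ and $\chi'(v)$ are even, and $\frac1{1+k\eta}+\frac1{1+k/\eta}=2-\chi'(v)$. Therefore
$$\int\psi\,y=1-\delta+\delta(1-\rho)\int T_1\,\frac{2-\chi'(v)}{2-(1-\rho)\chi'(v)}.$$
Since $k<1$, (18) gives $\chi'<1$, so the fraction exceeds $1/(1+\rho)$. Thus $\int\psi\,y>\mu(\delta)$, and $\int\psi\,e^{b(\mu(\delta)-y)}$ has a negative derivative at $b=0$. This proves Corollary 1.

*The factor (15).* By (22), the choice $r(\delta)=I$ makes $\rho$ optimal and gives $E_{\rm S}(\delta)=\mathrm{KL}(\psi\|W)$. As $\delta\to0$, we have $k\to0$, $\eta\to\sqrt L$ and $\delta\sim ke^{-s/2}$. Since $\eta\le1+L^{1/(2\rho)}$ has moments of all orders, dominated convergence gives
$$\psi/W=1+\rho\delta\big(e^{s/2}\sqrt L-1\big)+o(\delta)$$
in $p$-th mean under $W$, for every finite $p$. Hence
$$\mathrm{KL}(\psi\|W)\sim\tfrac12\rho^2\delta^2(e^s-1),\qquad\zeta:=\int\psi\,y-\mu(\delta)\sim\rho\delta\,\frac{1-\rho}{1+\rho}.$$
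The variance of $y$ under $\psi$ tends to $1/s$. With $b=s\zeta$, the last factor of (14) thus adds $(1-\rho)s\zeta^2/2+o(\delta^2)$ to the exponent. This proves (15).

*Admissibility of (16).* Here $F_0(t)=\varepsilon(t^2-t^{1+\rho})\le0$ and $F_1(t)=\varepsilon\xi_1t(1-t)$. For $0<t<1$, condition (6) becomes
$$\frac{1-t^\rho}{1-t}+\frac{1-(1-t)^\rho}t\ge4(1-2^{-\rho}).$$
The first term equals $\rho\int_0^1(1-a+at)^{\rho-1}da$, which is convex in $t$. The left side is therefore convex and symmetric about $t=\frac12$, where equality holds. ∎
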